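# Truncation-free identifiability tests for symbolic recovery of differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a solution determines its partial differential equation (PDE) is tested by rank conditions on a library of its derivatives. In practice the derivatives are replaced by finite differences, whose truncation error can raise the rank even without noise. Existing guarantees control this effect through bounds on higher derivatives of the unknown solution. This paper asks which libraries have finite differences that never make a non-unique PDE appear unique. We give a complete answer, in every dimension and for arbitrary spatial stencils. For linear PDEs, such differences exist exactly when the derivative orders vary in one coordinate only, with successive gaps $(1,\dots,1)$, $(1,\dots,1,2)$ or $(2,\dots,2)$. For the Korteweg–de Vries and Kuramoto–Sivashinsky libraries the scheme is essentially unique, and central differences on a common set of nodes fail at every order. For the Jacobian test of algebraic and analytic PDEs, only consecutive derivatives in a single variable qualify. We also show that finitely many step sizes exclude the opposite error, caused by aliasing.

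## 1 Introduction

Methods for symbolic recovery select a governing equation from a library of derivatives of the observed solution (Brunton et al., 2016; Rudy et al., 2017). Scholl et al. (2022) gave rank conditions under which only one equation fits. Later work established uniqueness for chaotic trajectories (Shumaylov et al., 2025) and for random inputs (Boullé et al., 2026), assuming that the library is evaluated exactly. Hauger et al. (2024) treated noisy samples and finite differences (FD). Their thresholds add a bound for the truncation error to a bound for the noise. They therefore involve unknown derivatives of the solution, even when the data are exact.

A rank test does not need accurate columns, however. It only needs a dependence among the derivatives to produce some dependence among their FD replacements, possibly with other coefficients. We therefore ask: *for which libraries can the FD be chosen so that truncation never creates uniqueness?* To our knowledge this question has not been considered. Theorem 1 answers it for linear PDEs, and Theorem 4 answers it for algebraic and analytic PDEs. The answer is sensitive to the library. For instance, suitable FD exist for linear PDEs in $(u,u_x,u_{xxx})$, but no choice of nodes and weights works for $(u,u_{xx},u_{xxx})$.

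## 2 Background

Let $u$ be a smooth real function on an open box $U$ with coordinates $(t,x,\theta)$, where $x\in\mathbb R^d$. The optional variables $\theta$ index a family of experiments. Formally, they are further spatial coordinates on which the library does not act. Jacobians are taken with respect to all variables.

A *library* is a set $A=\{\alpha_1,\dots,\alpha_k\}\subset\mathbb N_0^d$ with $k\ge2$. We write
$$G=(g_1,\dots,g_k)=(\partial_x^{\alpha_1}u,\dots,\partial_x^{\alpha_k}u),$$
and $\mathcal P_A$ denotes the real span of the monomials $\lambda^\alpha$, $\alpha\in A$.

**Definition 1** (Uniqueness; Scholl et al., 2022). Suppose that $\partial_tu=F(G)$ for some $F$ in a given class of functions on $\mathbb R^k$. The PDE is *unique* if no other member of the class satisfies this identity.

We use two results of Scholl et al. (2022).

- **(U1)** A linear PDE is not unique iff $P(\partial_x)u=0$ for some nonzero $P\in\mathcal P_A$.
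- **(U2)** If the Jacobian $J_G$ has rank $k$ at some point, then an algebraic or analytic PDE is unique.

The algorithms NR-FRanCo and NR-JRC of Hauger et al. (2024) check these conditions with central FD. All derivatives are taken from the interpolation polynomial on the same $n+1$ equispaced nodes, with $n$ even.

We allow more general discretizations. A *stencil* is a finite sum $u\mapsto\sum_y w_y\,u(t,x+y,\theta)$ with nodes $y\in\mathbb R^d$ and real weights. Its *symbol* is $\sum_yw_ye^{y\cdot\lambda}$, and its norm $\|\cdot\|_1$ is $\sum_y|w_y|$. A *scheme* $S$ consists of $k$ linearly independent stencils $S_1,\dots,S_k$, with symbols $s=(s_1,\dots,s_k)$. The discrete library $G_S=(S_1u,\dots,S_ku)$ is defined on the set $U_S$ of points at which all nodes fit into $U$. We always assume that $U_S$ is nonempty.

**Definition 2** (Soundness). A scheme $S$ is *linearly sound* for $A$ if the components of $G_S$ are linearly dependent whenever $u$ solves a non-unique linear PDE. It is *Jacobian sound* for $A$ if $J_{G_S}$ has rank less than $k$ everywhere whenever $u$ is analytic and solves a non-unique analytic PDE.

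We do not require $S_i$ to approximate $\partial^{\alpha_i}$, which makes the impossibility results stronger. The schemes that we construct are second-order accurate.

The closest earlier work concerns exact discretization. The solutions of a linear ODE with constant coefficients satisfy a recurrence whose characteristic roots are the exponentials of the original ones. This fact underlies Prony's method and the exact schemes of Potts (1982); see Cieśliński (2009) for the harmonic oscillator. We use it for the existence part of Theorem 1. In that literature the equation is known and the recurrence is adapted to it. Here the relation $P$ is unknown, and one $k$-dimensional space of stencils must serve every $P\in\mathcal P_A$.

## 3 Methods

Subsection 3.1 reduces soundness to a factorization problem and solves that problem. Subsections 3.2 and 3.3 then treat the two uniqueness tests.

### 3.1 Alternants and Finite Differences

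For $\lambda_1,\dots,\lambda_k\in\mathbb C^d$ define the determinants
$$V_A=\det\big(\lambda_j^{\alpha_i}\big)_{i,j},\qquad D_S=\det\big(s_i(\lambda_j)\big)_{i,j}.$$
The *alternant* $V_A$ is a nonzero homogeneous polynomial. Since the stencils are independent, $D_S$ is a nonzero exponential sum. Consider the following condition.

**(Z)** $D_S(\lambda_1,\dots,\lambda_k)=0$ whenever $\lambda_1,\dots,\lambda_k$ are zeros of one nonzero $P\in\mathcal P_A$.

**Lemma 1.** *If (Z) fails, then every linear PDE for $A$ has a solution for which the PDE is not unique and the components of $G_S$ are independent. Moreover, $S$ is then not Jacobian sound. If (Z) holds, then $D_S$ vanishes at every complex zero of $V_A$.*

*Proof.* Let $P$ and $\lambda_1,\dots,\lambda_k$ violate (Z), and let $\Lambda$ be the set of these points and their conjugates. For $c\in\mathcal P_A$, the real function
$$u=\sum_{\lambda\in\Lambda}e^{\lambda\cdot x+c(\lambda)t}$$
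solves $\partial_tu=c(\partial_x)u$ and $P(\partial_x)u=0$. A relation $b\cdot G_S=0$ forces $b\cdot s(\lambda_j)=0$ for all $j$, and hence $b=0$.

Next, the real and imaginary parts of the vectors $s(\lambda_j)$ span $\mathbb R^k$. Among the real and imaginary parts of the $e^{\lambda_j\cdot x}$ we can therefore choose $\varphi_1,\dots,\varphi_k$ with $\det(S_i\varphi_j(0))\ne0$. The function $u=\sum_j\theta_j\varphi_j(x)$ solves both $\partial_tu=0$ and $\partial_tu=P(\partial_x)u$, while $J_{G_S}$ has rank $k$ at $x=0$.

Now assume (Z), and let $V_A(\lambda_1,\dots,\lambda_k)=0$. Some nonzero $P_0\in\mathcal P_A\otimes\mathbb C$ vanishes at every $\lambda_j$. Choose $v\in\mathbb C^d$ such that none of the polynomials $\tau\mapsto P_0(\lambda_j+\tau v)$ is zero. Let $\Omega$ consist of those $P\in\mathcal P_A\otimes\mathbb C$ for which each $P(\lambda_j+\tau v)$ has the largest possible degree in $\tau$. This is the complement of finitely many complex hyperplanes. Hence it is connected and dense, and it meets $\mathcal P_A$ in a nonempty open set. For $n\geq1$ put
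$$R_n(P)=\sum_{\tau_1,\dots,\tau_k}D_S(\lambda_1+\tau_1v,\dots,\lambda_k+\tau_kv)^n,$$
where $\tau_j$ runs through the roots of $P(\lambda_j+\tau v)$ with multiplicity.

By the residue formula, $R_n$ is holomorphic on $\Omega$. By (Z) it vanishes for real $P$, so it vanishes on $\Omega$. As this holds for all $n$, every summand is zero. Let $P\to P_0$ within $\Omega$. Hurwitz's theorem provides roots $\tau_j\to0$, and thus $D_S(\lambda_1,\dots,\lambda_k)=0$. ∎

The next lemma belongs to the division theory of exponential sums (Berenstein and Dostal, 1974). We include a proof of the version we need.

**Lemma 2.** *Let $N\ge2$, and let $\sum_jc_je^{y_j\cdot\zeta}$ be a nonzero finite sum with distinct $y_j\in\mathbb R^N$. If it vanishes on an irreducible algebraic hypersurface $X\subset\mathbb C^N$, then $X$ is an affine hyperplane with a real normal vector.*

*Proof.* Work near a smooth point of $X$, with $N-1$ of the coordinates as a chart. Take a shortest nontrivial linear relation among the $e^{y_j\cdot\zeta}$ whose coefficients are rational functions on $X$. It has at least two terms. Dividing by one of them gives
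$$1+\sum_jr_je^{\ell_j}=0,$$
where the $r_j\neq0$ are rational and the $\ell_j$ are nonzero real linear forms. Differentiation in the chart gives shorter relations, which must be trivial. Hence every $r_je^{\ell_j}$ is a nonzero constant.

Thus $\ell_j$ and $e^{\ell_j}$ are rational functions on $X$ with dependent differentials, so they are algebraically dependent. Since the exponential function is transcendental, $\ell_j$ is constant on $X$. ∎

By Lemmas 1 and 2, condition (Z) forces the homogeneous polynomial $V_A$ to be a product of real linear forms. We now determine when this happens.

**Definition 3** (Types). A library is *axial* if, after relabeling the coordinates,
$$A=\{\beta+a_ie_1:1\le i\le k\},\qquad 0=a_1<\dots<a_k=r.$$
An axial library has *type I*, *II* or *III* if its sequence of gaps $a_{i+1}-a_i$ is $(1,\dots,1)$, $(1,\dots,1,2)$ or $(2,\dots,2)$, respectively. In type II we require $k\ge3$.

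For $d=1$, the following lemma is related to the irreducibility theorems for Schur polynomials of Dvornicich and Zannier (2009) and Rajan (2014). The proof does not need them.

**Lemma 3.** *If $V_A$ is a product of real linear forms, then $A$ has type I, II or III.*

*Proof.* Fix a coordinate $c$. The polynomial $V_A$ is homogeneous in the variables $\lambda_{1c},\dots,\lambda_{kc}$, and so is each of its factors. A linear factor therefore involves either only these variables or none of them. Hence $V_A$ is a polynomial in these variables times a polynomial in the others.

The monomials of $V_A$ correspond to the orderings of $A$. By the factorization, we may combine the $c$-th exponents of one ordering with the remaining exponents of another. In particular, exchanging the $c$-th entries of $\alpha_i$ and $\alpha_j$ gives another ordering of $A$. If these entries differ, then $\alpha_i$ and $\alpha_j$ must agree in all other coordinates. Thus any two elements of $A$ differ in exactly one coordinate. This coordinate is the same for $(\alpha_1,\alpha_i)$ and $(\alpha_1,\alpha_j)$, since otherwise $\alpha_i$ and $\alpha_j$ would differ in two. So $A$ is axial. After removing a monomial factor we may assume $d=1$ and $\beta=0$.

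Call a gap sequence *admissible* if its alternant is a product of real linear forms. In such a product, the coefficients of the highest and lowest powers of $\lambda_k$ are again such products. Up to sign, they are the alternants of $A\setminus\{a_k\}$ and $A\setminus\{a_1\}$. Every consecutive block of an admissible sequence is therefore admissible. Three kinds of blocks are not admissible.

1. A single gap $g\ge3$ has the alternant $\lambda_2^g-\lambda_1^g$, which has non-real factors.
2. The block $(2,1)$ corresponds to $\{0,2,3\}$. Its alternant is the Vandermonde determinant times $\lambda_1\lambda_2+\lambda_1\lambda_3+\lambda_2\lambda_3$. This quadratic form has rank three and is irreducible.
3. The block $(1,2,2)$ corresponds to $\{0,1,3,5\}$, whose alternant has degree 9. If it split, it would be divisible by its leading coefficient in $\lambda_4$. That coefficient is $V_{\{0,1,3\}}$, which has the factor $\lambda_1+\lambda_2+\lambda_3$. By antisymmetry there would be four such factors in addition to the six differences $\lambda_i-\lambda_j$. This exceeds the degree.

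An admissible sequence thus consists of ones followed by twos, and if it contains a one, it contains at most one two. ∎

### 3.2 Linear PDEs

For $h>0$, let $\delta$ and $\mu$ be the difference and the average
$$\delta u(x)=\frac{u(x+\frac h2e_1)-u(x-\frac h2e_1)}h,\qquad \mu u(x)=\frac{u(x+\frac h2e_1)+u(x-\frac h2e_1)}2 .$$
Let $\delta^\beta$ be the product of such differences, taken $\beta_c$ times in each direction $c$. For the three types we define the scheme $S^h$ by $S^h_i=\delta^\beta T_i$, where
$$
\begin{aligned}
\text{I:}\quad&T=(\mu^{k-1},\mu^{k-2}\delta,\dots,\delta^{k-1}),\\
\text{II:}\quad&T=(\mu^{k-2},\mu^{k-3}\delta,\dots,\delta^{k-2},\delta^k),\\
\text{III:}\quad&T=(1,\delta^2,\dots,\delta^{2k-2}).
\end{aligned}
$$
In each case $S_i^hu=g_i+O(h^2)$.

Put $z=e^{h\lambda}$. The symbols of $\delta$ and $\mu$ are $z^{-1/2}(z-1)/h$ and $z^{-1/2}(z+1)/2$. Hence the symbols of $T$ span $W_h=z^{-r/2}\mathcal Q$, where $\mathcal Q$ consists of the real polynomials $\sum_{j=0}^rq_jz^j$ satisfying
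$$\text{I: no condition},\qquad\text{II: }q_0=(-1)^kq_k,\qquad\text{III: }q_j=q_{r-j}\text{ for all }j.\tag{1}$$

**Theorem 1.** *For a library $A$, the following are equivalent.*

1. *There is a linearly sound scheme for $A$.*
2. *The alternant $V_A$ is a product of real linear forms.*
3. *The library has type I, II or III.*

*If these hold, then $S^h$ is linearly sound for every $h>0$. Otherwise, for every scheme and every linear PDE for $A$, there is a solution for which the PDE is not unique although the components of $G_S$ are independent.*

*Proof.* Lemmas 1–3 give $1\Rightarrow2\Rightarrow3$ and the last assertion. It remains to prove that $S^h$ is sound.

If the PDE is not unique, then $P(\partial_1)\partial^\beta u=0$ for some nonzero $P\in\mathcal P_0=\operatorname{span}\{\lambda^{a_i}\}$. We may replace $P$ by a multiple in $\mathcal P_0$ of degree exactly $r$. In types I and III, multiply by a power of $\lambda$. In type II, every real polynomial of degree less than $k$ has such a multiple: first raise its degree to $k-1$, and then add a real root that makes the sum of the roots zero.

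Let $\lambda_1,\dots,\lambda_r$ be the roots of $P$, and consider the real polynomial
$$Q(z)=\prod_{j=1}^r\big(z-e^{h\lambda_j}\big).$$
In type II the $\lambda_j$ sum to zero, and in type III they occur in opposite pairs. Hence $Q$ satisfies (1).

The function $v=\delta^\beta u$ is an average of translates of $\partial^\beta u$, so $P(\partial_1)v=0$. On each segment parallel to $e_1$, it is a combination of functions $x_1^ne^{\lambda_jx_1}$ with $n$ below the multiplicity of $\lambda_j$. The stencil with symbol $z^{-r/2}Q(z)\in W_h$ annihilates all of these. This is a nontrivial linear relation among the $S_i^hu$. ∎

Soundness is exactly what allows the truncation term to be dropped from the threshold of NR-FRanCo.

**Corollary 1.** *Let $|\tilde u-u|\le\epsilon$ at the sampled nodes, and let $\tilde G_S\in\mathbb R^{m\times k}$ contain the values of the $S_i\tilde u$ at $m\ge k$ points. If $S$ is linearly sound and the linear PDE is not unique, then*
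$$\sigma_k(\tilde G_S)\le\epsilon\Big(m\sum_{i=1}^k\|S_i\|_1^2\Big)^{1/2}.$$
*If $S$ is not linearly sound, then for suitable sample points $\sigma_k(\tilde G_S)$ is unbounded over solutions of non-unique PDEs, even for $\epsilon=0$.*

*Proof.* In the first case the noise-free matrix has rank less than $k$, and the right-hand side bounds the Frobenius norm of the perturbation. Weyl's inequality gives the claim. In the second case, sample a counterexample at points where its matrix has rank $k$, and multiply $u$ by a large constant. ∎

For $d=1$ and $\beta=0$, types I and III have many sound schemes. In type I, divisibility of a symbol by $P$ imposes at most $k-1$ linear conditions, so every scheme is sound. In type III the same count applies to even symbols, so every scheme of symmetric stencils is sound. Type II is rigid.

**Theorem 2.** *Let $d=1$ and $A=\{0,1,\dots,k-2,k\}$ with $k\ge3$. A scheme is linearly sound iff its symbols span $\phi W_h$ for some $h>0$ and some nonzero symbol $\phi$. In particular, central FD on $n+1$ common nodes are not linearly sound for any even $n\ge k$ and any step size.*

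*Proof.* Applying a common stencil preserves a linear relation, so the stated schemes are sound. Conversely, let $S$ be sound. If $\lambda_1+\dots+\lambda_k=0$, then $\prod_j(\lambda-\lambda_j)\in\mathcal P_A\otimes\mathbb C$, so $D_S=0$ by Lemma 1.

*Step 1: the extreme nodes.* For real $\lambda_3,\dots,\lambda_k$ with sum $a$, put
$$B(v,w)=\det\big(v,w,s(\lambda_3),\dots,s(\lambda_k)\big).$$
The values of $s$ span $\mathbb R^k$, so $B(v,w)$ vanishes for all choices of the $\lambda_j$ only if $v$ and $w$ are parallel. We have $B(s(\lambda),s(-a-\lambda))=0$. The leading term as $\lambda\to\infty$ shows that the weight vectors at the leftmost and rightmost nodes are parallel. After a change of basis, only $s_1$ uses these two nodes.

Write $\hat s=(s_2,\dots,s_k)$ and $\psi=\hat s/s_1$. There are $h_\pm>0$ and vectors $v_\pm\ne0$ with
$$\psi(\pm\lambda)=e^{-h_\pm\lambda}\big(v_\pm+o(1)\big)\qquad(\lambda\to\infty).$$
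Put $b(v)=B((1,0),(0,v))$, and take the leading term in
$$B\big((1,\psi(\lambda)),\,(0,\psi(-a-\lambda)-\psi(\lambda))\big)=0.$$
If $h_+\ne h_-$, then $b(v_+)$ or $b(v_-)$ vanishes for all choices of the $\lambda_j$, which is impossible. Hence $h_+=h_-=:h$ and
$$b(v_-)=e^{h(\lambda_3+\dots+\lambda_k)}\,b(v_+).\tag{2}$$

*Step 2: all stencils but one.* Let $\hat W$ be the span of $s_2,\dots,s_k$, and consider its hyperplanes $W_\pm=\{c\cdot\hat s:c\perp v_\pm\}$. Up to a nonzero constant, $b(v_\pm)$ is the determinant of a basis of $W_\pm$ evaluated at $\lambda_3,\dots,\lambda_k$. Such a determinant determines the space, which is spanned by the functions obtained by fixing all variables but one. Thus (2) gives $W_-=zW_+$, where $z=e^{h\lambda}$.

Impose successively on $\chi\in\hat W$ the conditions $z^j\chi\in W_+$ for $j=0,\dots,k-3$. Each is a single linear condition, because the preceding one ensures $z^j\chi\in\hat W$. As $\dim\hat W=k-1$, there is a solution $\chi\ne0$. Therefore
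$$\hat W=\chi\cdot\operatorname{span}\{1,z,\dots,z^{k-2}\}.$$

*Step 3: the last stencil.* Put $g=\chi\,(z^{k-1}+(-1)^kz^{-1})$. The space $\hat W+\mathbb Rg=\chi z^{k/2-1}W_h$ gives a sound scheme, and it suffices to show that it contains $s_1$. Suppose not. Then $\Psi=(\hat s,s_1,g)$ has $k+1$ independent components. We argue as in the classical trisecant lemma.

For generic real $\lambda_1,\dots,\lambda_{k-1}$ and $\lambda_k=-\sum_{j<k}\lambda_j$, Lagrange interpolation in $z$ gives $\hat s(\lambda_k)=\sum_{j<k}c_j\hat s(\lambda_j)$ with unique, smooth, nonzero coefficients. The determinants of both sound schemes vanish at these points, so
$$\Psi(\lambda_k)=\sum_{j<k}c_j\Psi(\lambda_j).$$
Apply $\partial_{\lambda_1}-\partial_{\lambda_2}$, which leaves $\lambda_k$ fixed. It follows that the $k+1$ vectors
$$\Psi(\lambda_1),\ \Psi'(\lambda_1),\ \Psi(\lambda_2),\ \Psi'(\lambda_2),\ \Psi(\lambda_3),\dots,\Psi(\lambda_{k-1})$$
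are dependent, by continuity for all arguments.

However, they can be chosen independent one point at a time. The values of $\Psi$ span $\mathbb R^{k+1}$. Modulo any subspace of codimension at least two, $\Psi$ and $\Psi'$ are independent somewhere, since otherwise the projected analytic curve would lie on one line through the origin. This contradiction proves the characterization.

*Step 4: central FD.* Suppose that their symbols span $\phi W_h$. This space contains $1$. The distance between the extreme nodes is additive under products of symbols, so $\phi$ has a single node. The whole scheme therefore uses only $k+1$ nodes. The identity and the central first derivative together use all $n+1$ nodes, so $n=k$ is even. But the first derivative has opposite nonzero end weights, which contradicts (1). ∎

A sound scheme can still miss uniqueness through aliasing. Finitely many step sizes, chosen independently of $u$, remove this error too. The proof starts with the argument behind Montel's theorem on differences with two incommensurable steps (Montel, 1937).

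**Theorem 3.** *Let $A$ have type I, II or III with $\beta=0$, and let $u$ solve a linear PDE on a box in which $x_1$ ranges over $\mathbb R$. Let $h_0,\dots,h_k>0$ have reciprocals that are linearly independent over $\mathbb Q$. Then the PDE is unique iff the components of $G_{S^{h_\ell}}$ are independent for at least one $\ell$.*

*Proof.* One direction is Theorem 1. For the other, suppose that the components are dependent for every $\ell$. Then $u$ satisfies a recurrence in $x_1$ with step $h_\ell$, given by some nonzero $Q_\ell\in\mathcal Q$.

The translates of $u$ by $(h_0\mathbb Z+h_1\mathbb Z)e_1$ therefore span a finite-dimensional space $E$. It is closed under locally uniform convergence, and $h_0\mathbb Z+h_1\mathbb Z$ is dense. Hence $E$ is invariant under all translations in $x_1$ and under $D=\partial_1$. On $E$ we have $Q_\ell(e^{h_\ell D})=0$.

In types I and II, let $M$ be the minimal polynomial of $D$ on $E$. It divides the entire functions $Q_\ell(e^{h_\ell\lambda})$. Choose $\min(\deg M,k+1)$ of its roots, with multiplicity. Their differences span a $\mathbb Q$-space of dimension at most $k$, which misses some $2\pi i/h_\ell$. For this $\ell$, the map $\lambda\mapsto e^{h_\ell\lambda}$ separates the distinct chosen roots and has nonzero derivative. Counting the roots of $Q_\ell$ gives $\deg M\le r$.

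If $\deg M<k$, then $M$ has a nonzero multiple in $\mathcal P_0$. Otherwise the type is II and $\deg M=k$. Then $Q_\ell$ is proportional to $\prod_j(z-e^{h_\ell\lambda_j})$, where the $\lambda_j$ are the roots of $M$. By (1), $e^{h_\ell\sum_j\lambda_j}=1$. The sum is real, so it is zero and $M\in\mathcal P_0$.

In type III, write $z^{-r/2}Q_\ell(z)=R_\ell(\cosh h_\ell\lambda)$ with $\deg R_\ell<k$. The minimal polynomial $N(\nu)$ of $D^2$ divides $R_\ell(\cosh(h_\ell\sqrt\nu))$. Suppose that $N$ has $k$ roots $\lambda_1^2,\dots,\lambda_k^2$, counted with multiplicity. Choose $\ell$ with $2\pi i/h_\ell$ outside the $\mathbb Q$-span of the $\lambda_j$. The entire function $\cosh(h_\ell\sqrt\nu)$ then separates the distinct chosen roots and has nonzero derivative at each of them. So $R_\ell$ has $k$ roots, a contradiction. Hence $N(\lambda^2)\in\mathcal P_0$.

In all cases (U1) shows that the PDE is not unique. ∎

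### 3.3 Algebraic and analytic PDEs

The Jacobian test must also preserve nonlinear relations. This removes types II and III, as well as all libraries with mixed derivatives.

**Theorem 4.** *A library has a Jacobian sound scheme iff, after relabeling the coordinates,*
$$G=(\partial_1^bu,\partial_1^{b+1}u,\dots,\partial_1^{b+k-1}u)\tag{3}$$
*for some $b\ge0$. In this case $S^h$ is Jacobian sound for every $h>0$. For every other library and every scheme, there is an analytic $u$ with $k$ parameters that solves two different polynomial PDEs, although $J_{G_S}$ has rank $k$ at some point.*

*Proof.* Assume (3), and let the PDE be non-unique. By (U2), $J_G$ has rank less than $k$ everywhere. Its rows are $\gamma,\partial_1\gamma,\dots,\partial_1^{k-1}\gamma$, where $\gamma$ is the full gradient of $\partial_1^bu$.

On a segment parallel to $e_1$, any $k$ components of $\gamma$ thus have zero Wronskian. Analytic functions with zero Wronskian are linearly dependent (see Bostan and Dumas, 2010). Hence the values of $\gamma$ on the segment lie in a subspace of dimension less than $k$. The rows of $J_{G_{S^h}}$ are linear combinations of values or integrals of $\gamma$ along the segment, so they lie in the same subspace.

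Now let $A$ be any other library, and let $S$ be a scheme with $n$ nodes in total. We construct $u$ independent of $t$ such that $H(G)=0$ for a nonzero polynomial $H$, while $\partial_\theta G_S$ is invertible at some point. The two PDEs are then $\partial_tu=0$ and $\partial_tu=H(G)$.

*Case 1: $A$ is not axial.* Condition (Z) fails by Lemmas 1–3, and the proof of Lemma 1 provides $u$.

*Case 2: $A$ is axial and $\beta$ is not a multiple of $e_1$.* We may assume $\beta_2>0$. Let $I$ be the right inverse of $\partial^\beta$ given by repeated integration from zero, and put $w=x_1+x_2^{\beta_2}$. Consider the space
$$\mathcal T=\{I[nw^{n-1}q]+p\},$$
where $q$ is a polynomial in $x_2,\dots,x_d$ and $p$ is a polynomial with $\partial^\beta p=0$. We claim that $\mathcal T$ interpolates arbitrary values at the nodes.

Let $L$ be a linear combination of evaluations at the nodes that vanishes on $\mathcal T$. Fix a monomial $\kappa$ in $x_3,\dots,x_d$. Cauchy's formula for repeated integration gives
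$$LI\big[x_1^jq(x_2)\kappa\big]=\int K_j(x_2)\,q(x_2)\,dx_2,$$
where $K_j$ is compactly supported and piecewise polynomial of degree less than $\beta_2$. Expanding $w^{n-1}$ shows that
$$\sum_{j=0}^{n-1}\binom{n-1}j x_2^{\beta_2(n-1-j)}K_j(x_2)$$
is orthogonal to all polynomials, and hence zero almost everywhere. On each piece the summands occupy disjoint ranges of degrees, so every $K_j$ vanishes almost everywhere.

Consequently, $L$ annihilates all monomials of degree less than $n$ that are divisible by $x^\beta$. The other monomials lie in $\mathcal T$. Polynomials of degree less than $n$ interpolate on $n$ nodes, so $L=0$. This proves the claim.

We can therefore choose $k$ elements of $\mathcal T$, given by pairs $(q_i,p_i)$, on which the stencils at $x=0$ form an invertible matrix. These elements are the $\theta$-derivatives at $\theta=0$ of
$$u=I\Big[\big(w+\textstyle\sum_i\theta_iq_i\big)^n\Big]+\sum_i\theta_ip_i .$$
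Both $g_1$ and $g_2$ are polynomials in the single function $w+\sum_i\theta_iq_i$, so they satisfy a nontrivial polynomial relation.

*Case 3: $A$ is axial, $\beta=be_1$ and $r\ge k$.* We use functions of $x_1+\omega\cdot(x_2,\dots,x_d)$, with $\omega$ chosen so that this linear form separates the nodes. This reduces the problem to $d=1$. After a translation, the nodes are $0<y_1<\dots<y_n$.

For a polynomial $f$, let $v$ solve $v^{(r)}=f(v)$, with Taylor polynomial of order $r-1$ at zero equal to
$$x+\sum_{i=1}^k\theta_ix^{i-1}.$$
This is possible because $r\ge k\geq 2$. Let $u$ be the $b$-fold integral of $v$ from zero, so that $g_k=f(g_1)$. For small $\theta$ and small $f$ of bounded degree, $u$ exists near $[0,y_n]$ and is analytic in $(x,\theta,f)$.

Let $\Gamma(f)\in\mathbb R^{n\times k}$ have the entries $\partial_{\theta_i}u(y_j)$ at $\theta=0$. The differential of $\Gamma$ at $f=0$ is
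$$d\Gamma(f)_{ji}=\int_0^{y_j}\frac{(y_j-\xi)^{b+r-1}}{(b+r-1)!}\,\xi^{i-1}f'(\xi)\,d\xi .$$
The $nk$ kernels $(y_j-\xi)_+^{b+r-1}\xi^{i-1}$ are linearly independent on $[0,y_n]$, as one sees by considering the intervals between consecutive nodes from right to left. By density of polynomials, $d\Gamma$ is onto once the degree bound is large enough. The values of $\Gamma$ then cover an open set of matrices.

The weight matrix $C\in\mathbb R^{k\times n}$ of $S$ has rank $k$, so $\det(C\Gamma)$ is a nonzero polynomial in $\Gamma$. Hence $\partial_\theta G_S=C\,\Gamma(f)$ is invertible for some $f$. ∎

Because the counterexamples involve only polynomial PDEs, the same classification holds for algebraic PDEs. With noisy data, the remaining differentiation in $J_{G_S}$ can be replaced by a sign condition.

**Corollary 2.** *Let $S$ be Jacobian sound, let $u$ be an analytic solution of an analytic PDE, and let $|\tilde u-u|\le\epsilon$. Suppose that there are a continuous map $\varphi:[-1,1]^k\to U_S$ and $c\in\mathbb R^k$ such that, for every $i$,*
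$$\pm\big(S_i\tilde u(\varphi(\xi))-c_i\big)>\epsilon\|S_i\|_1\quad\text{whenever }\xi_i=\pm1.$$
*Then the PDE is unique.*

*Proof.* On these faces, $\pm(S_iu\circ\varphi-c_i)>0$. By compactness this persists when $c$ is moved slightly. The Poincaré–Miranda theorem shows that the image of $G_S$ contains a neighborhood of $c$. By Sard's theorem, $J_{G_S}$ has rank $k$ somewhere, and soundness gives uniqueness. ∎

For the Jacobian test we can determine the exact number of step sizes needed to exclude aliasing.

**Theorem 5.** *Let $G=(u,\partial_1u,\dots,\partial_1^{k-1}u)$, where $u$ is analytic and $x_1$ ranges over $\mathbb R$. Let $h_1,\dots,h_k>0$ have reciprocals that are linearly independent over $\mathbb Q$. Then $J_G$ has rank $k$ somewhere iff one of the $J_{G_{S^{h_\ell}}}$ has rank $k$ somewhere. No set of $k-1$ step sizes has this property for all such $u$.*

*Proof.* The first part of the proof of Theorem 4 gives one direction. For the other, suppose that $J_G$ has rank $k$ at a point but no discrete Jacobian does anywhere. On the $x_1$-line through this point, choose $k$ linearly independent components $f=(f_1,\dots,f_k)$ of the gradient of $u$. For every $\ell$ and every $x\in\mathbb R$, the vectors $f(x+jh_\ell)$ with $0\le j<k$ are dependent.

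Casorati's criterion now gives a nonzero analytic $h_\ell$-periodic vector function $b_\ell$ with $b_\ell\cdot f=0$. We recall the argument. Over the field of meromorphic functions on $\mathbb R$, take the span of $f(x),f(x+h_\ell),\dots$ up to the first dependence. It is a proper shift-invariant subspace, so the reduced echelon basis of its annihilator is periodic. Multiplying one basis vector by a suitable trigonometric polynomial removes its poles.

All of $b_1,\dots,b_k$ are orthogonal to $f$, so their exterior product vanishes identically. Let $p\ge2$ be minimal with $b_1\wedge\dots\wedge b_p\equiv0$. By Kronecker's theorem, the points $(x\bmod h_1,\dots,x\bmod h_p)$ are dense in the torus. Hence
$$b_1(x)\wedge\dots\wedge b_{p-1}(x)\wedge b_p(y)=0\qquad\text{for all }x,y.$$
Outside a discrete set of $x$, the first $p-1$ vectors are independent, and so $b_p(y)\cdot f(x)=0$. Choosing $y$ with $b_p(y)\ne0$ contradicts the independence of $f_1,\dots,f_k$.

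Finally, given distinct $h_1,\dots,h_{k-1}$, take
$$u=\theta_0+\sum_{\ell=1}^{k-1}\sin\Big(\frac{2\pi x_1}{h_\ell}+\theta_\ell\Big).$$
Its $k$ parameter derivatives are independent analytic functions of $x_1$, so $J_G$ has rank $k$ somewhere. Its other first derivatives are constant linear combinations of these. For the step $h_\ell$, the columns of the discrete Jacobian belonging to $\theta_0$ and $\theta_\ell$ are proportional. Its rank is therefore less than $k$ everywhere. ∎

## 4 Examples

Table 1 applies Theorems 1 and 4 to several libraries. The names refer to the terms of the equations linearized about a constant state.

| Library | Type | Linearly sound scheme | Jacobian sound scheme |
|---|---|---|---|
| $(u,u_x,u_{xx})$, advection–diffusion–reaction | I | yes | yes |
| $(u_y,u_{xy})$ | I | yes | no |
| $(u,u_x,u_{xxx})$, damped Korteweg–de Vries | II | yes | no |
| $(u,u_x,u_{xx},u_{xxxx})$, damped Kuramoto–Sivashinsky | II | yes | no |
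| $(u,u_{xx},u_{xxxx})$, Swift–Hohenberg | III | yes | no |
| $(u,u_{xxx})$ or $(u,u_{xx},u_{xxx})$ | none | no | no |
| $(u_x,u_y)$ or $(u,u_{xx},u_{yy})$ | none | no | no |

*Table 1: Existence of sound schemes.*

To illustrate Theorem 2, take $G=(u,u_x,u_{xxx})$ and
$$u=e^{x+t}+e^{2x+8t}+e^{-3x-27t}.$$
The PDE is not unique, since $u_t=u_{xxx}=7u_x-6u$. The symbols of the five-point central FD span the same space as $1,\sinh h\lambda,\sinh2h\lambda$. For $h=\log2$, the determinant of these functions at $\lambda=1,2,-3$ is $-9765/1024$. The discrete library thus has full rank on exact data. The scheme $(\mu,\delta,\delta^3)$ uses only four nodes, and at the same step size it retains the exact relation
$$16h^3\delta^3u-71h\,\delta u+42\,\mu u=0.$$

For the Kuramoto–Sivashinsky library, the identity $\mu^2=1+h^2\delta^2/4$ shows that the usual second-order formulas $(1,\mu\delta,\delta^2,\delta^4)$ span $W_h$. They are therefore sound. By Theorem 2, replacing them by the most accurate formulas on the same five nodes destroys soundness.

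## 5 Discussion

Accuracy and soundness are different properties. Hauger et al. (2024) run their experiments with $G=(u,u_x)$ and observe that a higher FD order makes the classification more certain. For the linear test on this library every scheme is sound, so Corollary 1 certifies uniqueness without any truncation term. For the libraries of Theorem 2, their central FD are unsound at every order, while a second-order scheme is sound.

Outside the three types, wider stencils, irregular nodes and linear smoothing cannot restore soundness. The same applies to weak formulations (see Messenger and Bortz, 2021) that translate one spatial test function and use a fixed quadrature rule, because the resulting features are stencils.

Our results have several limits. We treat libraries of partial derivatives and stencils acting in space, so explicit products such as $uu_x$ and stencils that mix time levels are not covered. The positive part of Theorem 4 assumes analytic solutions. Its counterexamples use $k$ parameters, and we do not classify Jacobian soundness when the number of variables is fixed in advance. Corollary 2 needs data along entire faces of a cube. Theorems 3 and 5 concern exact ranks and give no lower bound on singular values.

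## 6 Conclusion

We determined which libraries of derivatives can be discretized without creating false uniqueness. Exactly three families qualify for the linear test, and only consecutive derivatives in one variable qualify for the Jacobian test. For these libraries, explicit second-order schemes give valid certificates at every step size, with no bound on the truncation error. For every other library, each finite difference scheme reports full rank for some solution of a non-unique PDE.
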